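\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Nearly Quadratic Conditional Lower Bounds for Convex Regression in Large Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst-case time needed to approximate the least squares estimator (LSE) of a convex function from $n$ observations. Our lower bounds are conditional. Each holds for every small $\delta>0$, in a fixed dimension that depends on $\delta$ but not on $n$. Under the Orthogonal Vectors hypothesis, an algorithm whose output is always a convex fit cannot guarantee $R^2\ge n^{-\alpha}$ in time $O(n^{2-\alpha-\delta})$, even on data that a convex function interpolates. Under the Hitting Set hypothesis, no algorithm running in time $O(n^{2-\delta})$ approximates the LSE within $\epsilon\|Y\|$ for a fixed $\epsilon<1/2$, where $Y$ is the response vector. The constant and the exponent are both sharp: accuracy $1/2$ is trivial, and we give an algorithm that reaches any fixed accuracy in $O(n^2)$ arithmetic operations. For Lipschitz convex regression in large fixed dimension $d$, under the Orthogonal Vectors hypothesis, the cost of a feasible solution passes from nearly linear to nearly quadratic at accuracy $n^{-\Theta(1/d)}$.
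\end{abstract}

\section{Introduction}

Suppose that we observe covariates $X_1,\dots,X_n\in\R^d$ and a response vector $Y\in\R^n$, and wish to fit a convex function by least squares. The possible vectors of fitted values form the cone
\begin{equation}\label{eq:K}
\K=\bigl\{\theta\in\R^n:\ \exists\,\xi_1,\dots,\xi_n\in\R^d,\ \ \theta_j+\ip{X_i-X_j}{\xi_j}\le\theta_i\ \text{ for all } i,j\bigr\}.
\end{equation}
We call its members \emph{feasible}. The least squares estimator (LSE) $\hat\theta$ is the Euclidean projection of $Y$ on $\K$; see Seijo and Sen (2011) and Lim and Glynn (2012).

Mazumder, Choudhury, Iyengar and Sen (2019) developed an augmented Lagrangian framework for this problem and for its Lipschitz variant. For fixed $d$, an iteration of their method costs $O(n^2)$, which they regard as reasonable in view of the number of constraints in \eqref{eq:K}. A count of constraints is not a lower bound on time, however. The input consists of only $O(n)$ numbers, and moderate accuracy is usually enough. We ask how far the quadratic cost can be reduced by any algorithm.

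Our lower bounds concern worst-case designs. They assume the Orthogonal Vectors (OV) hypothesis, which follows from the Strong Exponential Time Hypothesis, or the Hitting Set (HS) hypothesis. Both are stated in Section~\ref{sec:model}. Below, $\delta>0$ is arbitrarily small and $d$ is a sufficiently large constant. The results are as follows.

\medskip\noindent{\bf Feasible Fits:}
Under the OV hypothesis, an algorithm that always returns a feasible vector cannot guarantee to explain a fraction $n^{-\alpha}$ of the variance in time $O(n^{2-\alpha-\delta})$, even when the LSE explains all of it (Theorem~\ref{thm:feasible}). The exponent $2-\alpha$ is exact for the inputs in the theorem. Thus, in the worst case, such an algorithm does hardly better than the sample mean until it has spent nearly quadratic time.

\medskip\noindent{\bf A Sharp Accuracy Threshold:}
First order methods need not return feasible vectors, so we also allow arbitrary outputs. The vector $Y/2$ is always at distance $\|Y\|/2$ from the LSE. Under the HS hypothesis, no smaller constant can be guaranteed in time $O(n^{2-\delta})$ (Theorem~\ref{thm:half}).

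\medskip\noindent{\bf A Matching Algorithm:}
In every fixed dimension, $O(n^2/\epsilon^2)$ arithmetic operations in total give a feasible vector within $\epsilon\|Y\|$ of the LSE in mean square (Theorem~\ref{thm:alg}). The bound involves no condition number.

\medskip\noindent{\bf Lipschitz Regularization:}
With bounded data and a unit bound on the subgradients, a feasible solution of accuracy $n^{-c_1/d}$ can be found in time $O(n^{1+\delta})$. Under the OV hypothesis, one of accuracy $n^{-C_1/d}$ cannot be found in time $O(n^{2-\delta})$. The constants $c_1,C_1$ depend on $\delta$ but not on $d$ (Theorem~\ref{thm:lip}). At fixed accuracy, the Lipschitz bound, which was introduced against overfitting, therefore also removes the quadratic barrier.

\paragraph{Context and Earlier Work:}
Solvers based on constraint generation are given by Bertsimas and Mundru (2021) and Lin, Sun and Toh (2022). For uniform covariates and $d>4$, Senapati and Blanchet (2026) retain the statistical rate of the bounded Lipschitz LSE with $n^{2-\Theta(1/d)}$ constraints. Mirebeau (2016) shows that $\K$ has quadratically many facets for a planar grid. We know of no earlier superlinear lower bound on the time needed for convex regression.

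The closest hardness results concern other problems. Backurs, Indyk and Schmidt (2017) treat kernel methods and neural networks, at very high accuracy and in dimension $\omega(\log n)$. Rubinstein (2018) treats approximate closest pairs in dimension $O(\log n)$. Rohatgi (2019) derives hardness of approximate optimal transport from the HS hypothesis, by finding orthogonal partners for most vectors. We follow that strategy, and show that a predictor barely better than guessing suffices for it (Lemma~\ref{lem:search}).

The reduction of OV to integer inner products in low dimension is due to Williams (2018) and Chen (2020). Saha, Xu and Ye (2026) used number fields to reach superconstant dimension. Lemmas~\ref{lem:pack} and~\ref{lem:embed} belong to this line of work, and we claim no novelty for their idea. We prove them because we need control of every pair of vectors and of the size of the entries.

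\section{Hypotheses and a Dimension Reduction}\label{sec:model}

\paragraph{Preliminaries.}
Algorithms are randomized and run on a word RAM. Inputs are rationals of $O(\log n)$ bits, and guarantees are required only for large $n$. The norm $\|\cdot\|$ is Euclidean, $\log$ has base two, and $\tO$ hides powers of logarithms. Implied constants may depend on $d$ and the other fixed parameters. Irrational parameters in the reductions are rounded down to powers of two.

Let $A$ and $B$ be lists of $N$ binary vectors of length at most $c\log N$. Call $b\in B$ a \emph{partner} of $a\in A$ if $\ip ab=0$.

\medskip\noindent{\bf OV hypothesis.} For every $\delta>0$ there is $c\ge1$ such that no bounded-error algorithm decides in time $O(N^{2-\delta})$ whether \emph{some} $a\in A$ has a partner.

\medskip\noindent{\bf HS hypothesis.} The same statement, for deciding whether \emph{every} $a\in A$ has a partner.

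\medskip
The first follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005; Impagliazzo, Paturi and Zane, 2001). The second was formulated by Abboud, Vassilevska Williams and Wang (2016).

To work in fixed dimension we pack many bits into one integer. The following lemma is proved in Section~\ref{pf:pack}.

\begin{lem}\label{lem:pack}
There is an absolute constant $c_0$ with the following property. For all $\ell\ge2$ and $h\ge1$ there are a map $g:\{0,1\}^h\to\{0,\dots,\ell^{c_0h}\}$ and a set $V\subset\{0,\dots,\ell^{c_0h}\}$ such that, for all $x_i,y_i\in\{0,1\}^h$,
\[
\sum_{i=1}^\ell\ip{x_i}{y_i}=0\quad\Longleftrightarrow\quad\sum_{i=1}^\ell g(x_i)g(y_i)\in V .
\]
For fixed $\ell$, both can be tabulated in time $\ell^{c_0h}\,\mathrm{poly}(h)$.
\end{lem}

Applying it to $m$ groups of coordinates trades dimension against the size of the entries.

\begin{lem}\label{lem:embed}
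For $c\ge1$ and $\gamma>0$ there is $\ell=\ell(c,\gamma)$ such that the following holds for every fixed $m\ge1$ and all large $N$. Put $p=m(\ell+1)^2$. To binary vectors $a,b$ of length at most $c\log N$ one can assign, separately and in time $\tO(N^\gamma)$, a vector $U_a\in\Z^p$ and a set $\W_b\subset\Z^p$ such that:
\begin{enumerate}
\item[(i)] $|\W_b|\le N^\gamma$, and all entries are at most $N^{\gamma/m}$ in absolute value;
\item[(ii)] $\ip{U_a}{W}\ge0$ for all $W\in\W_b$;
\item[(iii)] $\ip ab=0$ if and only if $\ip{U_a}W=0$ for some $W\in\W_b$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $\ell$ with $2c_0c(\log\ell)/\ell<\gamma$, and let $h=\lceil c\log N/(m\ell)\rceil$. Then $\ell^{2c_0h}\le N^{\gamma/m}$ for large $N$. Pad $a$ and $b$ with zeros, cut each into $m$ groups of $\ell$ blocks of length $h$, and apply $g$ to every block. This turns $a$ into $u_1,\dots,u_m\in\Z^\ell$ and $b$ into $v_1,\dots,v_m\in\Z^\ell$. Set
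\[
U_a=\bigl((u_k,-1)^{\otimes2}\bigr)_{k\le m},\qquad
\W_b=\bigl\{\bigl((v_k,t_k)^{\otimes2}\bigr)_{k\le m}:\ t\in V^m\bigr\}.
\]
The inner product corresponding to $t$ is $\sum_k(\ip{u_k}{v_k}-t_k)^2$. All three claims now follow from Lemma~\ref{lem:pack}.
\end{proof}

\section{Lower Bounds for Multivariate Convex Regression}

\subsection{A design that encodes orthogonality}\label{sec:design}

Let $(U_a)_{a\in S}$ be a list and $\W$ a set of vectors in $\Z^p$. Assume that all entries are bounded in absolute value by an integer $M\ge1$, and that all products $\ip{U_a}W$ are nonnegative. We say that $W$ \emph{blocks} $a$ if $\ip{U_a}W=0$. An index that nothing blocks is \emph{free}.

Fix $\kappa\in(0,1/4]$ and distinct labels $r_a\in\{1,\dots,Q\}^m$, and put $\zeta_a=(1,r_a,\|r_a\|^2)$. The design consists of the following points $(x,y,z)\in\R^p\times\R\times\R^{m+2}$.

\begin{center}
\begin{tabular}{llr}
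\hline
Name & Point & Response\\
\hline
tip of $a$ & $T_a=(0,\kappa,\zeta_a)$ & $1$\\
base of $a$ & $O_a=(0,0,\zeta_a)$ & $-1$\\
guards of $a$ & $(v,\ip{U_a}v,2\zeta_a)$, \ $v\in\{\pm pMe_1,\dots,\pm pMe_p\}$ & $0$\\
witnesses & $(W,1,0)$, \ $W\in\W$ & $0$\\
\hline
\end{tabular}
\end{center}

There are $n=(2p+2)|S|+|\W|$ distinct points, in dimension $p+m+3$. The responses have mean zero and $\|Y\|^2=2|S|$. All coordinates are $O(M^2+Q^2)$. Before passing the design to an algorithm we shrink it by a factor of this order and translate it into the unit cube, which leaves $\K$ unchanged.

Write $\theta(P)$ for the entry of $\theta$ at the point $P$, write $\theta(W)$ for its entry at $(W,1,0)$, and let $G_a$ be the set of guards of $a$. Let $\theta^\circ$ equal $Y$ at the tips and bases of free indices, and zero elsewhere. The next lemma, proved in Section~\ref{pf:design}, says that a convex fit can raise a tip well above its base only when the index is free or some fitted value is large.

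\begin{lem}\label{lem:design}
\begin{enumerate}
\item[(i)] If $\theta\in\K$ and $W$ blocks $a$, then
\[
\theta(T_a)-\theta(O_a)\le\kappa\Bigl[\theta(W)+\max_{P\in G_a}\theta(P)-2\theta(O_a)\Bigr].
\]
\item[(ii)] $\theta^\circ\in\K$. On the rescaled design it has a convex interpolant with Lipschitz constant $O\bigl(M^2Q(M^2+Q^2)/\kappa\bigr)$.
\item[(iii)] Suppose that each blocked index is assigned a witness that blocks it, and that no witness is used more than $k\ge1$ times. If $\theta^*$ is the projection of $Y$ on a closed convex subset of $\K$ containing $0$ and $\theta^\circ$, then $\|\theta^*-\theta^\circ\|^2\le3\kappa\sqrt k\,\|Y\|^2$.
\end{enumerate}
\end{lem}

\subsection{Algorithms that return a feasible fit}

For centered responses $Y\ne0$, let $R^2(\theta)=1-\|Y-\theta\|^2/\|Y\|^2$. The sample mean has $R^2=0$. If $Y\in\K$, the LSE has $R^2=1$. The following result is proved in Section~\ref{pf:feasible}.

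\begin{thm}\label{thm:feasible}
Assume the OV hypothesis, and let $\alpha,\delta>0$ with $\alpha+\delta\le1$. There is $d$ such that no algorithm running in time $O(n^{2-\alpha-\delta})$ has both of the following properties on designs in $[0,1]^d$ with nonzero centered $Y\in\{-1,0,1\}^n$:
\begin{enumerate}
\item[(i)] its output $\theta$ always lies in $\K$;
\item[(ii)] whenever $Y\in\K$, we have $R^2(\theta)\ge n^{-\alpha}$ with probability at least $2/3$.
\end{enumerate}
\end{thm}

\begin{rem}
The exponent $2-\alpha$ cannot be raised. Suppose that $s$ responses equal one, so that $\|Y\|^2=2s$, and choose $k=\lceil2sn^{-\alpha}\rceil$ of them. For each chosen index $j$, find an affine minorant of the data with the largest value at $X_j$. This linear program takes $O(n)$ operations in fixed dimension (Megiddo, 1984). Let $\theta$ list the values of the maximum of these $k$ functions and zero. Then $\theta$ is always feasible. If $Y\in\K$, then $0\le\theta_i\le\max(Y_i,0)$ for all $i$, and $\theta_j=1$ at the chosen indices. Hence $R^2(\theta)\ge k/(2s)\ge n^{-\alpha}$, at a cost of $O(n^{2-\alpha})$ operations.
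\end{rem}

\begin{rem}
The theorem also restricts estimators. Let $0<\delta\le1$. Take an input with $n_0$ points and $Y\in\K$, scale it to have empirical variance in $[1,4)$, and regard it as the regression function. Observe each point $w=\lceil n_0^{\delta/4}\rceil$ times, with independent random signs as errors, so that $n=wn_0$. The new cone lies in a subspace of dimension $n_0$, so the LSE has mean squared error at most $1/w\le n^{-\delta/5}$.

Suppose that an always feasible estimator runs in time $O(n^{2-\delta})$, which is $O(n_0^{2-\delta/2})$. Suppose also that, in all these models, its average squared error is at most $99\%$ of the variance of the regression function with probability $2/3$. Then it attains $R^2\ge0.01$ on the original input. Under the OV hypothesis this is impossible for large $d$, by Theorem~\ref{thm:feasible} with both parameters equal to $\delta/4$. Feasibility is essential here, since averaging the replicates is fast and accurate.
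\end{rem}

\subsection{Algorithms that return an arbitrary vector}

Since $\K$ is a cone, $\ip{Y-\hat\theta}{\hat\theta}=0$. Therefore
\[
\|Y/2-\hat\theta\|=\|Y\|/2
\]
for every input. Relative accuracy $1/2$ is thus available without reading the covariates. The next theorem, proved in Section~\ref{pf:half}, shows that any fixed improvement takes nearly quadratic time.

\begin{thm}\label{thm:half}
Assume the HS hypothesis, and let $0<\delta\le1/2$. There is $d$ such that no algorithm running in time $O(n^{2-\delta})$ returns, with probability at least $2/3$, a vector $\theta\in\R^n$ with
\[
\|\theta-\hat\theta\|\le\bigl(\tfrac12-n^{-\delta/8}\bigr)\|Y\|
\]
for all designs in $[0,1]^d$ and all centered $Y\in\{-1,0,1\}^n$.
\end{thm}

On the design of Section~\ref{sec:design}, such a vector predicts which indices are free. Its predictions are only slightly better than guessing, and we do not know where the errors lie. We overcome this by running a noisy binary search for a partner of each $a\in A$, with all searches sharing each call to the algorithm. The weighted median rule that we use goes back to Burnashev and Zigangirov (1974).

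Write $B=(b_0,\dots,b_{N-1})$. For a threshold $\mu\in\{0,\dots,N-1\}$, let $\chi(a,\mu)=-1$ if $a$ has a partner $b_j$ with $j<\mu$, and let $\chi(a,\mu)=1$ otherwise. The following lemma is proved in Section~\ref{pf:search}.

\begin{lem}\label{lem:search}
Let $A'\subset A$, $N_0\ge1$ and $1/N\le\eta\le1/4$. Suppose that a procedure takes any $S\subset A'$ with $|S|\ge N_0/2$ and any thresholds $(\mu_a)_{a\in S}$, and returns in time $\tau$ numbers $s_a\in[-1,1]\cap N^{-1}\Z$ such that, with probability at least $2/3$,
\begin{equation}\label{eq:adv}
\frac1{|S|}\sum_{a\in S}s_a\,\chi(a,\mu_a)\ge\eta .
\end{equation}
Then one can decide whether every $a\in A'$ has a partner, with error probability $o(1)$, in time $\tO(\eta^{-2}\tau+\eta^{-6}N+N_0N)$.
\end{lem}

\section{An Algorithm with the Matching Exponent}

For $u\in\R^n$, define
\begin{equation}\label{eq:LP}
\check u_j=\min\Bigl\{\ip\lambda u:\ \lambda\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iX_i=X_j\Bigr\}.
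\end{equation}
The vector $\check u$ lists the values of the greatest convex minorant of $u$. Thus $\check u\in\K$ and $\check u\le u$. For an optimal $\lambda$ in \eqref{eq:LP}, let $\Pi_j(u)$ be the projection of $u$ on the set $\{\theta:\theta_j\le\ip\lambda\theta\}$, which contains $\K$. The dual of \eqref{eq:LP} has $d+1$ variables, so $\Pi_j(u)$ costs $O(n)$ operations (Megiddo, 1984).

The algorithm below combines the iteration of Halpern (1967) with random constraint projections, as in Leventhal and Lewis (2010) and Nedi\'c (2011). Such methods normally depend on an error bound constant. Here that constant is absolute, because the $n$ violations $u_j-\check u_j$ are exactly the coordinates of a move that restores feasibility.

\medskip\noindent{\bf Algorithm 1.} Each index $j$ below is drawn independently and uniformly from $\{1,\dots,n\}$.
\begin{enumerate}
\item Start from $\theta^{(0)}=0$. For $t=1,\dots,T$, set $\theta^{(t)}=\Pi_j\bigl((1-1/t)\theta^{(t-1)}+Y/t\bigr)$.
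\item Draw $J$ uniformly from $\{0,\dots,n-1\}$. For $t=T+1,\dots,T+J$, set $\theta^{(t)}=\Pi_j(\theta^{(t-1)})$.
\item Return $\theta=\check u$, where $u=\theta^{(T+J)}$.
\end{enumerate}

\begin{thm}\label{thm:alg}
Fix $d$, and let $0<\epsilon\le1$ and $T=\lceil12n/\epsilon^2\rceil$. For every input, Algorithm~1 uses $O(n^2/\epsilon^2)$ arithmetic operations and returns $\theta\in\K$ with $\E\|\theta-\hat\theta\|^2\le\epsilon^2\|Y\|^2$.
\end{thm}

The proof is in Section~\ref{pf:alg}.

\section{Lipschitz Convex Regression}

Let $\K_1$ be the set obtained by adding the constraints $\|\xi_j\|\le1$ to \eqref{eq:K}, and let $\hat\theta_{\rm Lip}$ be the projection of $Y$ on $\K_1$. This is the Lipschitz LSE of Mazumder et al.\ (2019) with bound one. In this section the design lies in $[0,1]^d$ and $Y\in[-1,1]^n$. An algorithm has \emph{accuracy} $\epsilon$ if, on every such input, its output satisfies $n^{-1/2}\|\theta-\hat\theta_{\rm Lip}\|\le\epsilon$ with probability at least $2/3$. The following theorem is proved in Section~\ref{pf:lip}.

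\begin{thm}\label{thm:lip}
Let $0<\delta\le1/2$.
\begin{enumerate}
\item[(a)] There is $c_1=c_1(\delta)>0$ such that, for every fixed $d$, accuracy $n^{-c_1/d}$ can be attained in time $O(n^{1+\delta})$ with output always in $\K_1$.
\item[(b)] Under the OV hypothesis, there is $C_1=C_1(\delta)$ such that, for every fixed $d\ge C_1$, accuracy $n^{-C_1/d}$ cannot be attained in time $O(n^{2-\delta})$ with output always in $\K$.
\item[(c)] Under the HS hypothesis, there is $d$ for which accuracy $n^{-\delta}$ cannot be attained in time $O(n^{2-\delta})$, even if the output is unrestricted.
\end{enumerate}
\end{thm}

\begin{rem}
For $d\ge5$ and uniform covariates, the worst-case root mean squared error of the Lipschitz LSE is $n^{-1/d}$ up to logarithms (Kur, Gao, Guntuboyina and Sen, 2024). Parts (a) and (b) place the computational transition between two powers of this quantity, with exponents that do not depend on $d$.
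\end{rem}

\begin{rem}
The dimension in our lower bounds depends on the constant $c$ in the hypotheses, so it is not explicit. The results give no lower bound for a prescribed small dimension, or for covariates drawn from a fixed density.
\end{rem}

\appendix
\section{Appendix}

In the proofs of Theorems~\ref{thm:feasible}, \ref{thm:half} and~\ref{thm:lip}, $N$ is large and
\[
\gamma=\delta/20,\qquad \bar n=N^{1+2\gamma}.
\]

\subsection{Proof of Lemma~\ref{lem:pack}}\label{pf:pack}

We use two published facts.
\begin{enumerate}
\item[(F1)] There is a constant $\rho$ such that, for every $e\in\{2,4,8,\dots\}$, there is a totally real number field of degree $e$ and discriminant at most $\rho^e$ in which $2$ splits completely.
\item[(F2)] The covering radius of a lattice in $\R^e$, multiplied by the length of a shortest nonzero vector of its dual, is at most $e/2$ (Banaszczyk, 1993).
\end{enumerate}
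Fact (F1) is a case of the Golod--Shafarevich theorem with prescribed splitting; see Tsfasman and Vl\u adu\c t (2002). Indeed, a real quadratic field in which $2$ splits and sufficiently many primes ramify has an infinite, unramified, totally real $2$-tower in which the primes above $2$ split completely. The root discriminant is constant in the tower. Every power of two occurs as a degree, since the finite Galois groups involved are $2$-groups.

Call a map $g:\{0,1\}^h\to\Z$ \emph{faithful} if the integer $\sum_{i\le\ell}g(x_i)g(y_i)$ determines the vector $\sum_{i\le\ell}x_i\circ y_i$, where $\circ$ is the coordinatewise product. In this proof, the constants in exponents are absolute.

\paragraph{Existence.}
Take a field from (F1) with $h\le e\le2h$. Let $\mathcal O$ be its ring of integers, viewed as a lattice in $\R^e$ through the embeddings $\sigma_1,\dots,\sigma_e$. The dual lattice is the inverse different, whose nonzero elements have field norm at least $\rho^{-e}$ in absolute value. By the inequality of arithmetic and geometric means they have length at least $\sqrt e/\rho$. By (F2), the covering radius of $\mathcal O$ is at most $\rho\sqrt e$.

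Let $q$ be the power of two in $(\ell,2\ell]$. Complete splitting gives a ring isomorphism $\mathcal O/q\mathcal O\cong(\Z/q\Z)^e$. For $x\in\{0,1\}^h$, padded with zeros, choose a representative $\omega_x\in\mathcal O$ of the class $x$ with length at most $H=q\rho\sqrt e$.

Consider a difference $\Delta=\sum_i\omega_{x_i}\omega_{y_i}-\sum_i\omega_{x_i'}\omega_{y_i'}$. By Cauchy--Schwarz, $\sum_k|\sigma_k(\Delta)|\le2\ell H^2$. If $\Delta\ne0$, its field norm is a nonzero integer, so
\[
|\sigma_1(\Delta)|\ \ge\ \prod_{k\ge2}|\sigma_k(\Delta)|^{-1}\ \ge\ \Bigl(\frac{2\ell H^2}{e-1}\Bigr)^{-(e-1)}\ \ge\ (4\ell q^2\rho^2)^{-e}.
\]
Choose an integer $E=\ell^{O(h)}$ larger than $4\ell H(4\ell q^2\rho^2)^e$, and let $g(x)$ be an integer nearest to $E\sigma_1(\omega_x)$. Then
\[
|g(x)g(y)-E^2\sigma_1(\omega_x\omega_y)|\le2EH .
\]
If the two integer sums agree, it follows that $|\sigma_1(\Delta)|\le4\ell H/E$, and hence that $\Delta=0$. Reducing modulo $q$ gives $\sum_ix_i\circ y_i=\sum_ix_i'\circ y_i'$, because the entries of both vectors lie in $\{0,\dots,\ell\}$. So there is a faithful map with values bounded by $\ell^{O(h)}$.

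\paragraph{Computation.}
No number field has to be constructed. Let $h_0$ be the least positive integer with $h_02^{h_0}\ge h$, so that $h_02^{h_0}\le4h$. Find a faithful map $g_0$ on $\{0,1\}^{h_0}$, with values bounded by $\ell^{O(h_0)}$, by exhaustive search. There are $\ell^{O(h)}$ candidates. Each can be checked in time $2^{O(\ell h_0)}$, which is polynomial in $h$ for fixed $\ell$.

By Chebyshev's estimates there are $2^{h_0}$ distinct primes of size $\ell^{O(h_0)}$ exceeding $2\ell\max g_0^2$. Pad $x\in\{0,1\}^h$ and cut it into $2^{h_0}$ blocks of length $h_0$. Let $g(x)$ be the least nonnegative integer that is congruent, modulo the $k$th prime, to the value of $g_0$ on the $k$th block, for every $k$. Then $g(x)\le\ell^{O(h)}$. The residue of $\sum_ig(x_i)g(y_i)$ modulo the $k$th prime determines the corresponding sum for $g_0$ on the $k$th blocks.

Let $V$ consist of the integers in $[0,\ell\max g^2]$ all of whose residues decode to the zero vector. It has the required property and can be listed within the stated time. \qed

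\subsection{Proof of Lemma~\ref{lem:design}}\label{pf:design}

(i) Since $\|W\|_1\le pM$ and $\ip{U_a}W=0$, the point $(-W,0,2\zeta_a)$ lies in the convex hull of $G_a$. Moreover,
\[
T_a=\kappa\,(W,1,0)+\kappa\,(-W,0,2\zeta_a)+(1-2\kappa)\,O_a .
\]
Apply Jensen's inequality to a convex interpolant of $\theta$.

\medskip
(ii) Write $z=(z_0,z_1,z_2)\in\R\times\R^m\times\R$ and define the linear functions
\[
c_a(z)=2\ip{r_a}{z_1}-\|r_a\|^2z_0-z_2 .
\]
Then $c_a(\zeta_{a'})=-\|r_a-r_{a'}\|^2$, which is zero for $a'=a$ and at most $-1$ otherwise. Define the convex functions
\begin{align*}
f_1&=\max\Bigl\{|z_0-1|-1,\ \max_{a\text{ blocked}}c_a(z)\Bigr\},\\
f_2&=\max\Bigl\{0,\ \max_{a\text{ free}}\bigl[y-\ip{U_a}x+2pM^2c_a(z)\bigr]\Bigr\}.
\end{align*}
The function $f_1$ equals $-1$ at the tips and bases of free indices, and zero at all other design points.

Now fix a free index $a$ and consider its bracket in $f_2$. It equals $\kappa$ at $T_a$, and zero at $O_a$ and on $G_a$. At a witness it equals $1-\ip{U_a}W\le0$, because the inner product is a positive integer. At the points of any other index it is nonpositive, because there $y-\ip{U_a}x\le2pM^2$ and $c_a\le-1$.

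Hence $f_1+(2/\kappa)f_2$ interpolates $\theta^\circ$. Its Lipschitz constant is $O(M^2Q/\kappa)$, and rescaling multiplies this by $O(M^2+Q^2)$.

\medskip
(iii) The projection satisfies $\|\theta^*\|\le\|Y\|$ and $\ip{Y-\theta^*}{\theta^\circ-\theta^*}\le0$. Therefore
\[
\|\theta^*-\theta^\circ\|^2\le\ip{Y-\theta^\circ}{\theta^*-\theta^\circ}
=\sum_{a\text{ blocked}}\bigl[\theta^*(T_a)-\theta^*(O_a)\bigr].
\]
By (i) and Cauchy--Schwarz, the sum is at most $\kappa(\sqrt k+3)\sqrt{|S|}\,\|\theta^*\|$. Since $|S|=\|Y\|^2/2$, this is at most $3\kappa\sqrt k\,\|Y\|^2$. \qed

\subsection{Proof of Theorem~\ref{thm:feasible}}\label{pf:feasible}

Take $c$ from the OV hypothesis for the exponent $2-\delta/2$. Apply Lemma~\ref{lem:embed} with $m=1$, and let $d=p+4$. Suppose that the algorithm exists in this dimension. Given $A$ and $B$, put
\[
\W=\bigcup_{b\in B}\W_b,\qquad Q=N,\qquad\kappa=N^{-3},\qquad\eta=\bar n^{-\alpha}.
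\]
An index is blocked exactly when it has a partner. We maintain a set $S$, initially $A$. While $|S|>\sqrt N$, we run the algorithm on the design built from $S$ and $\W$, which has $\sqrt N\le n\le\bar n$ points.

For an output $\theta$, let
\[
S'=\{a\in S:\ \theta(T_a)-\theta(O_a)\ge\eta/2\}.
\]
Call the run \emph{productive} if $\|\theta\|_\infty\le3\sqrt N$ and $|S'|\ge\eta|S|/2$. In a productive run every member of $S'$ is free. Indeed, $\theta$ is feasible, so Lemma~\ref{lem:design}(i) bounds the difference for a blocked index by $12N^{-5/2}<\eta/2$.

Every run with $R^2(\theta)\ge\eta$ is productive. To see this, note first that $\|\theta\|\le2\|Y\|\le3\sqrt N$. Next consider $\|Y\|^2-\|Y-\theta\|^2$, which is at least $2\eta|S|$. Guards and witnesses contribute nonpositive terms to it. The tip and base of $a$ contribute
\[
2-(1-\theta(T_a))^2-(1+\theta(O_a))^2\le2\min\{1,\ \theta(T_a)-\theta(O_a)\}.
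\]
Thus $2\eta|S|\le2|S'|+\eta|S|$, as required.

After a productive run, delete $S'$ from $S$. If $\lceil10\log N\rceil$ consecutive runs are unproductive, report that an orthogonal pair exists. Once $|S|\le\sqrt N$, finish by exhaustive search.

An index with a partner is never deleted, so the answer is always correct when an orthogonal pair exists. If there is none, then $Y=\theta^\circ\in\K$ in every run. Each run is then productive with probability at least $2/3$, and the answer is correct with probability $1-o(1)$.

There are $\tO(1/\eta)$ runs, each costing $\tO(\bar n^{2-\alpha-\delta})$. The total time is
\[
\tO(\bar n^{2-\delta}+N^{3/2})=O(N^{2-\delta/2}),
\]
contrary to the choice of $c$. \qed

\subsection{Proof of Lemma~\ref{lem:search}}\label{pf:search}

Let $S\subset A'$ be the set of vectors for which no partner has yet been found. We proceed in phases, each of which halves $S$. We stop at once if some vector is shown to have no partner. Examining one vector against all of $B$ costs $\tO(N)$.

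Let $S_0$ be the set at the start of a phase. If $|S_0|\le N_0$, examine all its members and finish. Otherwise examine $O(\eta^{-1}\log N)$ random members. If all have partners, we may assume that at most a fraction $\eta/16$ of $S_0$ has none. Give each $a\in S_0$ the weights $\pi_a(j)=1$ for $0\le j<N$, put $\beta=\eta/8$, and repeat the following round.

\begin{enumerate}
\item For each $a\in S$, choose a weighted median $\mu_a$. Thus each of $\{j<\mu_a\}$ and $\{j>\mu_a\}$ carries at most half of the total weight. If $b_{\mu_a}$ is a partner of $a$, remove $a$ from $S$. End the phase if $|S|<|S_0|/2$.
\item Call the procedure with these thresholds. Estimate the left side of \eqref{eq:adv} within $\eta/4$ by examining $O(\eta^{-2}\log N)$ random members of $S$. Repeat the call until the estimate is at least $3\eta/4$.
\item For each $a\in S$, set $\pi_a(\mu_a)=0$. Multiply $\pi_a(j)$ by $1-\beta s_a$ for $j<\mu_a$, and by $1+\beta s_a$ for $j>\mu_a$.
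\end{enumerate}

A weight vanishes only after its index has been tested. So if all the weights of $a$ vanish, then $a$ has no partner.

By Hoeffding's inequality, with suitable constants in the sample sizes, the following events fail with probability at most $N^{-10}$ per phase or round: the assumption on $S_0$ is correct, Step~2 ends after $O(\log N)$ calls, and the accepted call has $\sum_{a\in S}s_a\chi(a,\mu_a)\ge\eta|S|/2$. We bound the number of rounds on these events.

For a vector $a\in S_0$ with a partner, let $j_a$ be the index of its first partner. Define
\[
\Phi=\sum_a\ln\frac{\pi_a(j_a)}{\sum_j\pi_a(j)},
\]
where the sum is over these vectors, and the weights of a removed vector are frozen. Initially $\Phi\ge-|S_0|\ln N$, and always $\Phi\le0$.

By the median property, Step~3 does not increase the total weight of any $a$. Also $j_a\ne\mu_a$ for $a\in S$, so $\pi_a(j_a)$ is multiplied by $1+\beta s_a\chi(a,\mu_a)$. At most $\eta|S|/8$ members of $S$ have no partner. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we find that $\Phi$ increases by at least
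\[
\beta\Bigl(\frac\eta2-\frac\eta8\Bigr)|S|-\beta^2|S|=\frac{\eta^2|S|}{32}\ge\frac{\eta^2|S_0|}{64}.
\]
A phase therefore has $O(\eta^{-2}\log N)$ rounds. There are $O(\log N)$ phases, so the total failure probability is $o(1)$. We abort if these bounds on calls or rounds are exceeded.

After $r$ rounds of a phase, each $\pi_a$ is constant on $O(r)$ intervals, and its values have $O(r\log N)$ bits and a common denominator. Maintaining the weights thus costs $\tO(\eta^{-6}N)$ in total, which also covers the sampling. The calls cost $\tO(\eta^{-2}\tau)$, and the final examination costs $\tO(N_0N)$. \qed

\subsection{Proof of Theorem~\ref{thm:half}}\label{pf:half}

Take $c$ from the HS hypothesis for the exponent $2-\delta/2$.

\paragraph{Encoding the thresholds.}
Write indices with $\lceil\log N\rceil$ binary digits, the most significant first. Encode the pair $(a,\mu)$ as the binary vector $(a,\mu,\mathbf 1-\mu)$. For each index $j$ and each position $i$ with $j_i=0$, form the prefix $\nu=(j_1,\dots,j_{i-1},1)$ and the vector $(b_j,\mathbf 1-\nu,\nu)$, where each of the last two blocks is padded with zeros to full length.

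The two vectors are orthogonal exactly when $\ip a{b_j}=0$ and $\mu$ begins with $\nu$. Moreover, $j<\mu$ exactly when $\mu$ begins with one of the prefixes formed from $j$.

Apply Lemma~\ref{lem:embed} to these vectors, with $c+3$ in place of $c$ and with $m=1$, and let $d=p+4$. Let $\W$ collect the witnesses derived from all $j$ and $i$. Given $S$ and thresholds $(\mu_a)$, build the design from $\W$ and the encoded pairs $(a,\mu_a)$, with $Q=N$ and $\kappa=N^{-3}$. It has at most $\bar n$ points, and $a$ is free exactly when $\chi(a,\mu_a)=1$.

\paragraph{Reading off predictions.}
Given any $\theta\in\R^n$, let $s_a$ be $\theta(T_a)-\theta(O_a)-1$, clipped to $[-1,1]$ and rounded to a multiple of $1/N$. For $\theta=\theta^\circ$ this gives exactly $\chi(a,\mu_a)$. Since $\|Y\|^2=2|S|$, the root mean square of $s_a-\chi(a,\mu_a)$ over $S$ is at most $2\|\theta-\theta^\circ\|/\|Y\|+1/N$. Consequently
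\begin{equation}\label{eq:read}
\frac1{|S|}\sum_{a\in S}s_a\chi(a,\mu_a)\ \ge\ 1-\frac{2\|\theta-\theta^\circ\|}{\|Y\|}-\frac1N .
\end{equation}

Lemma~\ref{lem:design}(iii) with $k=N$ gives $\|\hat\theta-\theta^\circ\|\le\|Y\|/N$. If $\theta$ has the accuracy stated in the theorem, the right side of \eqref{eq:read} is therefore at least $2n^{-\delta/8}-3/N$. This exceeds $\eta=\bar n^{-\delta/8}$.

So the supposed algorithm supplies the procedure in Lemma~\ref{lem:search}, with $A'=A$, $N_0=\sqrt N$ and $\tau=\tO(\bar n^{2-\delta})$. The HS instance is then decided in time
\[
\tO\bigl(\bar n^{2-3\delta/4}+\bar n^{1+3\delta/4}+N^{3/2}\bigr)=O(N^{2-\delta/2}),
\]
contrary to the choice of $c$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{pf:alg}

Put $v(u)=u-\check u$. The vector $u$ violates the inequality defining $\Pi_j(u)$ by $v_j(u)$, and the normal $e_j-\lambda$ of that inequality has squared length at most two. Since $\hat\theta$ satisfies the inequality, averaging over $j$ gives
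\begin{equation}\label{eq:proj}
\E_j\|\Pi_j(u)-\hat\theta\|^2\le\|u-\hat\theta\|^2-\frac{\|v(u)\|^2}{2n}.
\end{equation}
Since $\check u\in\K$, the characterization of the projection $\hat\theta$ gives
\[
\ip{Y-\hat\theta}{u-\hat\theta}\le\ip{Y-\hat\theta}{v(u)}\le\|Y\|\,\|v(u)\|.
\]

Take $u=(1-1/t)\theta^{(t-1)}+Y/t$. From $\|x+y\|^2\le\|x\|^2+2\ip y{x+y}$ we obtain
\[
\|u-\hat\theta\|^2\le(1-1/t)^2\|\theta^{(t-1)}-\hat\theta\|^2+\frac2t\|Y\|\,\|v(u)\|.
\]
Let $D_t=\E\|\theta^{(t)}-\hat\theta\|^2$. Combine the last display with \eqref{eq:proj} and maximize over the value of $\|v(u)\|$. This yields
\[
t^2D_t\le(t-1)^2D_{t-1}+2n\|Y\|^2\qquad(1\le t\le T),
\]
so $D_T\le2n\|Y\|^2/T$.

In Step~2 the distance to $\hat\theta$ does not increase. Summing \eqref{eq:proj} over $n$ such steps gives $\E\|v(\theta^{(T+J)})\|^2\le2D_T$. The output $\theta=\theta^{(T+J)}-v(\theta^{(T+J)})$ therefore satisfies
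\[
\E\|\theta-\hat\theta\|^2\le2D_T+4D_T\le\epsilon^2\|Y\|^2 .
\]
The algorithm solves at most $T+2n$ programs of the form \eqref{eq:LP}, each in $O(n)$ operations. \qed

\subsection{Proof of Theorem~\ref{thm:lip}}\label{pf:lip}

\paragraph{Part (a).}
Divide the cube into cells of side $h$ and move each design point to the center of its cell. The Lipschitz LSE has the same mean as $Y$, so its convex $1$-Lipschitz interpolant is bounded by $1+\sqrt d$ on the cube. Consider the weighted Lipschitz regression problem on the at most $h^{-d}$ centers, with this bound added on the fitted values.

Its feasible set contains a ball of radius $\Omega(h^2)$ around the values and gradients of $\|x\|^2/(4d)$. The ellipsoid method (Gr\"otschel, Lov\'asz and Schrijver, 1988) therefore finds a rational feasible point whose mean squared loss is within $h$ of the optimum. The time is polynomial in $h^{-d}$ and $\log n$, with an absolute exponent. Evaluate the maximum of the fitted affine functions at the original points. This takes time $\tO(nh^{-d})$ and gives $\theta\in\K_1$.

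Moving the points changes the mean squared loss of a bounded $1$-Lipschitz function by $O(h)$. Hence
\[
\|\theta-\hat\theta_{\rm Lip}\|^2\le\|Y-\theta\|^2-\|Y-\hat\theta_{\rm Lip}\|^2=O(nh).
\]
Take $h$ to be a small constant multiple of $n^{-2c_1/d}$. Then the accuracy is $n^{-c_1/d}$ and $h^{-d}=O(n^{2c_1})$. The time is $O(n^{1+\delta})$ if $c_1$ is small in terms of $\delta$.

\paragraph{Part (b).}
Take $c$ from the OV hypothesis for the exponent $2-\delta/2$, and $\ell=\ell(c,\gamma)$ from Lemma~\ref{lem:embed}. Put $d_0=(\ell+1)^2+4$ and $C_1=20d_0$. These depend only on $\delta$. Given $d\ge C_1$, let $m=\lfloor d/d_0\rfloor$. Then $p+m+3\le d$ and $C_1/d\ge10/m$. Unused coordinates are set to zero.

Let $k=\lceil N^{(1+\gamma)/(2m)}\rceil$. A \emph{problem of level $j$} asks whether some witness blocks some index, given at most $s=k^j$ indices and at most $s$ witnesses. By Lemma~\ref{lem:embed}, the OV instance is a problem of level $2m$, with entries bounded by $M=k$. We solve problems of level $m$ by exhaustive search.

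For a nonempty problem of level $j>m$, repeat indices until there are exactly $s$. Build the design with $Q=k^2$ and $\kappa=1/4$, so that $s\le n\le(2p+3)s$. The Lipschitz constant in Lemma~\ref{lem:design}(ii) is $O(k^8)$. Run the supposed algorithm on the responses $k^{-9}Y$, and let $\theta$ be $k^9$ times its output. \emph{Mark} a design point if $\theta$ differs from $Y$ there by more than $1/4$.

If no index is blocked, then $k^{-9}Y\in\K_1$, so this vector is its own Lipschitz LSE. Since $n^{-C_1/d}\le k^{-10}$, we have $\|\theta-Y\|^2\le n/k^2$ with probability at least $2/3$. In that event at most $16n/k^2\le s/k$ points are marked. Accordingly, if each of $\lceil10\log N\rceil$ runs marks more than $s/k$ points, we report that an orthogonal pair exists.

Otherwise take a run with at most $s/k$ marked points. If $W$ blocks $a$, then the witness $W$ or one of the points of $a$ is marked. For if not, the left side of Lemma~\ref{lem:design}(i) would be at least $3/2$ and the right side at most $3/4$, although $\theta\in\K$. It remains to compare the indices that have a marked point with all witnesses, and all indices with the marked witnesses. These comparisons form at most $2k$ problems of level $j-1$.

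There are at most $(2k)^{2m-j}$ problems of level $j$. The error probability is $o(1)$, and the total time is
\[
\tO\Bigl(\sum_{j=m+1}^{2m}(2k)^{2m-j}k^{j(2-\delta)}+(2k)^mk^{2m}\Bigr)
=\tO\bigl(k^{2m(2-\delta)}\bigr)=O(N^{2-\delta/2}).
\]
This contradicts the choice of $c$.

\paragraph{Part (c).}
Take $c$ from the HS hypothesis for the exponent $2-\gamma/2$. We first limit how often a witness is used. Sample $\lceil3N^{1-\gamma}\ln N\rceil$ members of $A$, and find the first partner of each one that has a partner. Remove from $A$ every vector orthogonal to one of these partners, and call the remainder $A'$. This takes time $\tO(N^{2-\gamma})$. With probability $1-o(1)$, no $b_j$ is the first partner of more than $N^\gamma$ members of $A'$.

Use the designs of Section~\ref{pf:half}, now with
\[
m=\lceil1/\gamma\rceil,\qquad M=Q=\lceil N^\gamma\rceil,\qquad\kappa=N^{-\gamma},\qquad N_0=N^{1-\gamma},
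\]
and with $d=p+m+3$. For $S\subset A'$ with $|S|\ge N_0/2$, we have $N_0\le\|Y\|^2\le n\le\bar n$.

If $a$ is blocked, its first partner has index $j_a<\mu_a$. Assign to $a$ a blocking witness $W$ derived from $j_a$. Every index from which $W$ is derived is that of a partner of $a$. So $j_a$ is the least such index, and is determined by $W$. Hence no witness is assigned more than $N^\gamma$ times.

The Lipschitz constant in Lemma~\ref{lem:design}(ii) is $O(N^{6\gamma})$. Thus the set $N^{7\gamma}\K_1$ contains $0$ and $\theta^\circ$. By Lemma~\ref{lem:design}(iii), the projection $\theta^*$ of $Y$ on this set satisfies
\[
\|\theta^*-\theta^\circ\|^2\le3N^{-\gamma/2}\|Y\|^2 .
\]
Run the supposed algorithm on $N^{-7\gamma}Y$, and let $\theta$ be $N^{7\gamma}$ times its output. With probability at least $2/3$,
\[
\frac{\|\theta-\theta^*\|}{\|Y\|}\le N^{7\gamma}\,n^{-\delta}\sqrt{\bar n/N_0}=O\bigl(N^{8.5\gamma-(1-\gamma)\delta}\bigr)=o(1).
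\]

By \eqref{eq:read}, we obtain the procedure of Lemma~\ref{lem:search} with $\eta=1/4$. The HS instance is then decided in time
\[
\tO(\bar n^{2-\delta}+N^{2-\gamma})=O(N^{2-\gamma/2}),
\]
contrary to the choice of $c$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abboud, A., Vassilevska Williams, V. and Wang, J. (2016). Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs. \emph{SODA}.
\item Backurs, A., Indyk, P. and Schmidt, L. (2017). On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. \emph{NeurIPS}.
\item Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. \emph{Math. Ann.} 296.
\item Bertsimas, D. and Mundru, N. (2021). Sparse convex regression. \emph{INFORMS J. Comput.} 33.
\item Burnashev, M. V. and Zigangirov, K. Sh. (1974). An interval estimation problem for controlled observations. \emph{Probl. Inf. Transm.} 10.
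\item Chen, L. (2020). On the hardness of approximate and exact (bichromatic) maximum inner product. \emph{Theory Comput.} 16.
\item Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
\item Halpern, B. (1967). Fixed points of nonexpanding maps. \emph{Bull. Amer. Math. Soc.} 73.
\item Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63.
\item Kur, G., Gao, F., Guntuboyina, A. and Sen, B. (2024). Convex regression in multidimensions: suboptimality of least squares estimators. \emph{Ann. Statist.} 52. arXiv:2006.02044.
\item Leventhal, D. and Lewis, A. S. (2010). Randomized methods for linear constraints: convergence rates and conditioning. \emph{Math. Oper. Res.} 35.
\item Lim, E. and Glynn, P. W. (2012). Consistency of multidimensional convex regression. \emph{Oper. Res.} 60.
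\item Lin, M., Sun, D. and Toh, K.-C. (2022). An augmented Lagrangian method with constraint generation for shape-constrained convex regression problems. \emph{Math. Program. Comput.} 14.
\item Mazumder, R., Choudhury, A., Iyengar, G. and Sen, B. (2019). A computational framework for multivariate convex regression and its variants. \emph{J. Amer. Statist. Assoc.} 114. arXiv:1509.08165.
\item Megiddo, N. (1984). Linear programming in linear time when the dimension is fixed. \emph{J. ACM} 31.
\item Mirebeau, J.-M. (2016). Adaptive, anisotropic and hierarchical cones of discrete convex functions. \emph{Numer. Math.} 132. arXiv:1402.1561.
\item Nedi\'c, A. (2011). Random algorithms for convex minimization problems. \emph{Math. Program.} 129.
\item Rohatgi, D. (2019). Conditional hardness of earth mover distance. \emph{APPROX}.
\item Rubinstein, A. (2018). Hardness of approximate nearest neighbor search. \emph{STOC}.
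\item Saha, B., Xu, Y. and Ye, C. (2026). Furthest pair requires quadratic time in superconstant dimension under SETH. Preprint.
\item Seijo, E. and Sen, B. (2011). Nonparametric least squares estimation of a multivariate convex regression function. \emph{Ann. Statist.} 39.
\item Senapati, A. and Blanchet, J. (2026). Convex regression at scale: geometry-preserving constraint sparsification. arXiv:2611.01744.
\item Tsfasman, M. A. and Vl\u adu\c t, S. G. (2002). Infinite global fields and the generalized Brauer--Siegel theorem. \emph{Mosc. Math. J.} 2.
\item Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoret. Comput. Sci.} 348.
\item Williams, R. (2018). On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. \emph{SODA}.
\end{list}

\end{document}
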